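\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The list of $k$-sparse $\{-1,0,1\}$-disjunctions is not optimal for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering number of a finite list of $k$-sparse split sets is the number of its members needed, in the worst case, to cover the intersection of a $k$-sparse split set with the unit cube. Dey, Mor\'an and Xu showed that the list with coefficients in $\{-1,0,1\}$ has covering number at most $k-1$ for $k=2,3,4$, and asked whether this list is optimal for larger $k$. We prove that for all sufficiently large $k$ its covering number is exactly $k$, the same as for branching on single variables. We also construct, for all sufficiently large $k$, a finite list with covering number at most $k-1$. Hence the $\{-1,0,1\}$ list is optimal for only finitely many $k$.
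\end{abstract}

\section{Introduction}\label{sec:intro}

The branch-and-bound method of Land and Doig~\cite{land} solves a mixed integer linear program (MILP) by repeatedly dividing its linear relaxation. For $\pi\in\Z^n$ and $\eta\in\Z$, branching on the disjunction $(\pi^\top x\le\eta)\vee(\pi^\top x\ge\eta+1)$ deletes from the relaxation the \emph{split set}
$$S(\pi,\eta):=\{x\in\R^n \mid \eta<\pi^\top x<\eta+1\}.$$
This set is \emph{$k$-sparse} if $\pi$ has at most $k$ non-zero entries. Throughout, the integer variables are binary and $n\ge k$.

Solvers mostly branch on single variables, although denser disjunctions can give exponentially smaller trees~\cite{jeroslow,basu}. A common compromise is to allow several variables but only the coefficients $-1$, $0$ and $1$; see~\cite{owen,mahajan,yang} for experiments. Dey, Mor\'an and Xu~\cite{dmx} introduced the covering number to measure what is lost by committing to such a finite list. They proved that every finite list of $k$-sparse split sets has covering number at least $\lfloor k/2\rfloor$, while single variables achieve $k$. They also showed that the $\{-1,0,1\}$ list is optimal for $k=2,3$, and left open whether it remains so.

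Two other lines of work are related. Dadush and Tiwari~\cite{dadush} used the Diophantine decomposition of Frank and Tardos~\cite{frank} to bound the coefficients in a branching proof, at the cost of a factor $O(n)$ in its size. There, different nodes may use different disjunctions, and the quantity of interest is the size of the tree. Lower bounds are also known on the number of hyperplanes needed to slice all edges of the cube~\cite{yehuda,slicing}, including linear bounds for bounded integer coefficients~\cite{sauermann}. These are not sharp enough for the question of~\cite{dmx}, and a cover of one split set need not meet every edge.

In this paper we answer that question for all sufficiently large $k$. We determine the covering number of the $\{-1,0,1\}$ list exactly, and we construct a better list.

\section{Main results}\label{sec:main}

\subsection{Exact covering number of the $\{-1,0,1\}$ list for large $k$}

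A family of split sets \emph{dominates} a split set $S$ if its union contains $S\cap[0,1]^n$.

\begin{definition}[Covering number~\cite{dmx}]
For a finite list $\F$ of $k$-sparse split sets, $C(\F)$ is the least $p$ such that every $k$-sparse split set is dominated by at most $p$ members of $\F$.
\end{definition}

Let $\F_k$ consist of the $k$-sparse sets $S(\pi,\eta)$ with $\pi\in\{-1,0,1\}^n$ and $|\eta|\le k$. It contains the \emph{coordinate split sets} $\{0<x_i<1\}$, so $C(\F_k)\le k$. By~\cite[Proposition 4]{dmx}, $C(\F_k)\le k-1$ for $k=2,3,4$. Our first result shows that this saving eventually disappears.

\begin{theorem}\label{thm:lower}
For all sufficiently large $k$, we have $C(\F_k)=k$.
\end{theorem}

The hard split set is a thin slab along a random hyperplane through the center of the cube. The lower bound in~\cite{dmx} finds an uncovered point by leaving a vertex in a direction parallel to all the covering split sets. We use that idea when almost all of them are coordinate split sets. In general it is not enough, because every such direction may be parallel to the slab as well. We therefore also use the fact that a split set on several variables is at positive distance from many vertices, and we quantify this with entropy. The proof is in Section~\ref{sec:lower}.

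\subsection{A finite list with smaller covering number for large $k$}

Theorem~\ref{thm:lower} might suggest that for large $k$ no finite list improves on single variables. Larger coefficients do give an improvement.

\begin{theorem}\label{thm:upper}
For all sufficiently large $k$, there is a finite list $\F$ of $k$-sparse split sets with $C(\F)\le k-1$.
\end{theorem}

The construction tilts the coordinate split sets by the functions in the Frank--Tardos decomposition of the set to be covered. A tilted set still forces its variable to be binary, and a well-chosen group of them forces one additional equation. The proof is in Section~\ref{sec:upper}. Together, the two theorems answer the question in~\cite[Section 3]{dmx}.

\begin{corollary}
For all sufficiently large $k$, the list $\F_k$ does not minimize the covering number among finite lists of $k$-sparse split sets.
\end{corollary}

\section{Conclusions}

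For large $k$, adding all $\{-1,0,1\}$-disjunctions to the single-variable ones leaves the covering number unchanged, while some finite list with larger coefficients lowers it. So the covering number supports the use of $\F_k$ only for a bounded range of sparsity levels. This is a worst-case statement, and it does not conflict with the good performance of these disjunctions in experiments.

Our proofs need very large $k$, and we have not optimized the constants. We do not know the smallest $k\ge5$ with $C(\F_k)=k$, nor the exact minimum of $C(\F)$ over all finite lists. We also leave open whether Theorem~\ref{thm:lower} holds for every fixed bound on the coefficients.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We may take $n=k$, since a cover in $\R^n$ restricts to a cover on the face $x_{k+1}=\dots=x_n=0$. Substitute $\xi=2x-\mathbf 1$, so that the cube becomes $Q=[-1,1]^k$. A split set with normal $a$ becomes
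$$\{\xi \mid |a^\top\xi-b|<1\},$$
where $a^\top v-b$ is an odd integer at every vertex $v$ of $Q$. Its \emph{sign} at $v$ is $\sigma(v)=\sign(a^\top v-b)$, and it is \emph{tight} at $v$ if $|a^\top v-b|=1$.

Let $w$ be uniformly distributed in $[1,2]^k$. A \emph{crossing segment} for a family $\A$ of split sets is a segment in $Q$ that meets no member of $\A$ and whose endpoints lie strictly on opposite sides of the hyperplane $w^\top\xi=0$. We write \emph{whp} for ``with probability tending to $1$ as $k\to\infty$''. Logarithms are to base $2$, $H$ is Shannon entropy, and $h$ is the binary entropy function.

\begin{lemma}\label{lem:cross}
Whp, every family of at most $k-1$ split sets with normals in $\{-1,0,1\}^k$ has a crossing segment.
\end{lemma}

Lemma~\ref{lem:cross} implies the theorem. Only finitely many families from $\F_k$ are involved, so its conclusion for them persists for a rational vector close to $w$. Scale this vector to $\pi\in(2\Z)^k$ and put $\eta=\frac12\sum_i\pi_i$. Then $S(\pi,\eta)=\{0<\pi^\top\xi<2\}$ meets every crossing segment, so no $k-1$ members of $\F_k$ dominate it.

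Before proving Lemma~\ref{lem:cross}, we establish three properties of $w$ and one of majority functions.

\subsection{Properties of a random hyperplane}

Let $\Phi(s)=\max\{0,1-|2s+1|\}$. For $\delta>0$, let $\mu_\delta$ be the probability distribution on $\{-1,1\}^k$ proportional to $\Phi(w^\top v/\delta)$. It is supported on the vertices with $-\delta<w^\top v<0$. The next lemma is a local limit theorem of the kind used for random number partitioning~\cite{borgs}.

\begin{lemma}\label{lem:llt}
There are absolute constants $\gamma,C>0$ such that, for every fixed integer $s\ge1$, whp the following hold for all $\delta\in[2^{-\gamma k},1]$.
\begin{enumerate}
\item[(a)] Every assignment of signs to at most $k/40$ coordinates extends to a vertex $v$ with $-\delta<w^\top v<0$. In particular, $\mu_\delta$ is defined.
\item[(b)] $H(\mu_\delta)\ge k-\log(1/\delta)-C\log k$.
\item[(c)] Under $\mu_\delta$, any $s$ coordinates are within total variation distance $o(1)$ of uniform.
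\item[(d)] If $a\in\{-1,0,1\}^k$ has at least $s$ non-zero entries, then $\mu_\delta(a^\top v=b)\le C/\sqrt s$ for all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lfloor k/4\rfloor$ disjoint quadruples of coordinates. For $\theta\ge1$, call a quadruple bad if $|\sin(\theta(w_i-w_j))|\le2\kappa$ for two of its indices $i\neq j$. For a small absolute constant $\kappa>0$, this has probability at most $1/20$, whatever $\theta$ is. By Hoeffding's inequality, the probability that more than a tenth of the quadruples are bad is $2^{-\Omega(k)}$.

Put $\Theta=2^{3\gamma k}$ with $\gamma$ small, and take a union bound over a $\kappa$-net of $[1,\Theta]$. For $\theta\le1$, use $|\sin(\theta z)|\ge\theta|\sin z|$, valid for $|z|\le1$. We conclude that whp, for every $|\theta|\le\Theta$, nine tenths of the quadruples satisfy $|\sin(\theta(w_i-w_j))|\ge\kappa\min\{|\theta|,1\}$ for all their pairs.

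For any $a\in\{-1,0,1\}^k$, every quadruple contains two indices with $a_i=a_j$. Also $|\cos\alpha\cos\beta|\le1-\frac14\sin^2(\alpha-\beta)$. Hence, for an absolute constant $c>0$,
\begin{equation}\label{eq:cos}
\prod_{i\in I}|\cos(\theta w_i+\varphi a_i)|\le\exp(-ck\min\{\theta^2,1\})
\end{equation}
for all such $a$, all $|\theta|\le\Theta$, all $\varphi\in\R$, and all $I\subseteq[k]$ with $|I|\ge9k/10$. We may assume $\gamma<c$.

Write $\Phi(z)=\int\hat\Phi(\theta)e^{\mathrm i\theta z}\,d\theta$, where $\hat\Phi$ is continuous, $\hat\Phi(0)>0$ and $|\hat\Phi(\theta)|=O(1/(1+\theta^2))$. For $u$ uniform in $\{-1,1\}^I$,
$$\E\,\Phi\Big(\frac{b+w_I^\top u}{\delta}\Big)=\delta\int\hat\Phi(\delta\theta)e^{\mathrm i\theta b}\prod_{i\in I}\cos(\theta w_i)\,d\theta .$$
The range $|\theta|>\Theta$ contributes $O(1/(\delta\Theta))$. By~\eqref{eq:cos}, the range $1\le|\theta|\le\Theta$ contributes $O(e^{-ck})$. Both are $o(\delta/\sqrt k)$. On $|\theta|\le1$, rescale $\theta$ by $\sqrt k$ and use~\eqref{eq:cos} as a dominating bound. This gives
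\begin{equation}\label{eq:llt}
\E\,\Phi\Big(\frac{b+w_I^\top u}{\delta}\Big)=(c'+o(1))\frac{\delta}{\|w_I\|_2}
\end{equation}
for an absolute constant $c'>0$, uniformly in $I$, $\delta$ and $|b|\le2s$.

For (a), fix at most $k/20$ further signs so as to bring the partial sum of $w^\top v$ into $[-2,2]$, and apply~\eqref{eq:llt} to the remaining coordinates. Taking $I=[k]$ and $b=0$ shows that every vertex has probability $O(2^{-k}\sqrt k/\delta)$, which gives (b). Taking $I$ to be the complement of the $s$ given coordinates gives (c).

For (d), we may assume $b\in\Z$. Write the indicator of $a^\top v=b$ as the average of $e^{\mathrm i\varphi(a^\top v-b)}$ over a period in $\varphi$. Choose $s$ coordinates in $\supp a$, and let $I$ be their complement. By H\"older's inequality, the average over $\varphi$ of $\prod_{i\notin I}|\cos(\theta w_i+\varphi a_i)|$ is at most the average of $|\cos\varphi|^s$, which is $O(1/\sqrt s)$. Bound the other factors by~\eqref{eq:cos} and integrate over $\theta$ as above. For uniform $v$ we get $\E[\Phi(w^\top v/\delta)\mathbf 1_{a^\top v=b}]=O(\delta/\sqrt{sk})$. Now divide by~\eqref{eq:llt} with $I=[k]$ and $b=0$.
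\end{proof}

\begin{lemma}\label{lem:kernel}
Whp the following holds. Let $d^1,\dots,d^m$ be non-zero integer vectors with entries in $[-8,8]$ and disjoint supports of size at most $7$. Let $a^1,\dots,a^p\in\{-1,0,1\}^k$. Suppose that either $p<m\le k^{1/3}$, or $m=2p+1$ and $p\le\gamma k/50$. Then some $d=\sum_jc_jd^j$ with all $|c_j|\le1$ is orthogonal to $a^1,\dots,a^p$ and satisfies $w^\top d\ge30\cdot2^{-\gamma k}$.
\end{lemma}

\begin{proof}
Fix the vectors $d^j$ and the $p\times m$ matrix with entries $(a^i)^\top d^j$. There are at most $(17k)^{7m}113^{pm}$ choices. Take an $(m-p)$-dimensional subspace of the kernel of this matrix. Pivoting on a maximal minor of largest absolute value gives a basis with entries in $[-1,1]$ that is the identity on some $m-p$ positions.

Each of the corresponding $m-p$ vectors $d$ has a coordinate where it is a non-zero integer and the others vanish. Condition on the entries of $w$ outside these coordinates. The probability that all these vectors satisfy $|w^\top d|<30\cdot2^{-\gamma k}$ is then at most $(60\cdot2^{-\gamma k})^{m-p}$. In both cases the number of choices is at most $2^{\gamma k(m-p)/2}$ for large $k$. A union bound, and a change of sign of $d$ if needed, complete the proof.
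\end{proof}

The third property is a variant of the isolation lemma~\cite{mvv}; compare the estimates for several near-optimal solutions in~\cite{roglin}.

\begin{lemma}\label{lem:isolate}
Fix $\varepsilon\in(0,1/2)$ and an integer $t_0$. Whp the following holds for every $R\subseteq[k]$ with $r=|R|\ge k^{1/3}$. Let $X\subseteq\{-1,1\}^R$ be defined by at most $r$ linear inequalities with coefficients in $\{-1,0,1\}$, at most $\varepsilon^2r/4$ of which have more than $t_0$ non-zero coefficients. Then at most $2^{h(\varepsilon)r}$ points $v\in X$ satisfy
$$w_R^\top v\ge\max_{u\in X}w_R^\top u-k2^{-\varepsilon r}.$$
\end{lemma}

\begin{proof}
Fix $R$ and $X$. If there are more such points, then by the Sauer--Shelah lemma~\cite{sauer,shelah} they realize all sign patterns on some $I\subseteq R$ with $|I|=\lceil\varepsilon r\rceil$. For a pattern $z$ on $I$, let $f(z)$ be the maximum of $w_{R\setminus I}^\top u_{R\setminus I}$ over $u\in X$ with $u_I=z$. It does not depend on $w_I$.

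All the numbers $f(z)+w_I^\top z$ are within $k2^{-\varepsilon r}$ of one another. Comparing $z=\mathbf 1$ with its neighbors confines each $w_i$, $i\in I$, to an interval of length $k2^{-\varepsilon r}$ determined by $w_{R\setminus I}$. Summing over $I$, the failure probability for $(R,X)$ is at most $2^{-\varepsilon^2r^2+O(r\log k)}$. For each $r$ there are at most $3^{\varepsilon^2r^2/4}\,2^{O(t_0r\log k)}$ pairs $(R,X)$, so a union bound applies.
\end{proof}

\subsection{Independent majority functions}

The entropy argument will lose nothing on split sets whose signs are independent majorities of $3$, $5$ or $7$ variables. We treat these directly.

\begin{lemma}\label{lem:maj}
Let $\G$ be a family of vectors in $\{-1,0,1\}^k$, each with $3$, $5$ or $7$ non-zero entries. Suppose that, for $u$ uniform in $\{-1,1\}^k$, any at most eight of the variables $\sign(a^\top u)$, $a\in\G$, are independent. Then:
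\begin{enumerate}
\item[(a)] Every coordinate lies in the support of at most $10$ members of $\G$.
\item[(b)] For every $a\in\G$ there is a non-zero integer vector $d$, orthogonal to all other members of $\G$, with $\supp d\subseteq\supp a$ and $0\le a_id_i\le8$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signs are orthonormal, and $|\E[u_i\sign(a^\top u)]|\ge5/16$ for $i\in\supp a$. Bessel's inequality gives (a).

For (b), we first claim that two distinct non-orthogonal members $a,a'$ have the same support, of size $3$ or $7$, and inner product $\pm1$. Assume $m=a^\top a'>0$. On their common support they disagree in $s$ positions and agree in $s+m$. Pair each disagreeing position with an agreeing one. Each pair contributes $\pm2$ to one of $a^\top u$ and $a'^\top u$, and $0$ to the other. Condition, for every pair, on which of the two sums receives the contribution. Then
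$$a^\top u=W+U,\qquad a'^\top u=W+U',$$
where $W,U,U'$ are independent and symmetric, and $W$ is a sum of $m$ signs. Given also $W=z$, the expected product of the two signs is $\Pr(|U|<|z|)\Pr(|U'|<|z|)\ge0$.

The signs are uncorrelated, so this product always vanishes. Taking $z=m$, we get $\min|U|\ge m$ or $\min|U'|\ge m$ under every conditioning. Now $U$ is a sum of independent terms $\pm1$ and $\pm2$, so $\min|U|\le2$, and its parity is opposite to that of $m$. Hence $\min|U|\ge m$ forces $m=1$, no terms $\pm1$, and an odd number of terms $\pm2$. The same holds for $U'$. Assigning all pairs to $a$ shows that $s$ is odd and $\supp a\subseteq\supp a'$. By symmetry the supports are equal, of size $2s+1\equiv3\pmod4$. This proves the claim.

Fix $a\in\G$. After changing signs of coordinates, $a$ equals $1$ on its support, of size $t$. Let $a^1,\dots,a^g$ be the other members not orthogonal to $a$, with signs chosen so that $a^\top a^j=1$. If $g=0$, take $d=a$. Otherwise $t\in\{3,7\}$, and $g\le t-1$ because $t+1$ signs depending on $t$ bits cannot be independent and uniform.

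Any two of the $a^j$ have the same support of odd size, so by the claim their inner product is $\pm1$. They differ in an even number of positions, so it is $-1$. Put
$$d=(t+1-g)a-\sum_{j=1}^ga^j .$$
Then $d$ is orthogonal to each $a^j$, and $a^\top d=t(t+1-g)-g>0$. Every remaining member of $\G$ has a different support, so by the claim it is orthogonal to $d$.

Finally, regard the vectors $(a^j,1)$ as elements of $\R^{t+1}$. They are pairwise orthogonal, with squared norm $t+1$. Let $p_i$ be the number of $j$ with $a^j_i=1$. Bessel's inequality for $e_i+e_{t+1}$ gives $4p_i/(t+1)\le2$. Thus $d_i=t+1-2p_i\in[0,8]$ for $i\in\supp a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}

Let $c_0\in(0,1)$ be the absolute constant found in Step 2 below. Fix $\varepsilon>0$ and then $t_0\ge8$ such that
\begin{equation}\label{eq:const}
\frac{h(\varepsilon)+3\varepsilon}{c_0}\le\varepsilon':=\min\Big\{\frac{\gamma}{50},10^{-3}\Big\},
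\qquad \alpha:=\frac{2C}{\sqrt{t_0}}\le\frac{\varepsilon^3}{4}.
\end{equation}
Let $k$ be large and let $w$ satisfy Lemmas~\ref{lem:llt}--\ref{lem:isolate}, with $s=\max\{t_0,56\}$ in Lemma~\ref{lem:llt}(c) and $s=t_0$ in Lemma~\ref{lem:llt}(d).

Suppose that a family $\A$ of at most $k-1$ split sets has no crossing segment. Discard the members that miss $Q$. Let $Z$ be the set of coordinates whose coordinate split sets are in $\A$, and let $R=[k]\setminus Z$ and $r=|R|$. There remain $N\le r-1$ members, each with at least two non-zero coefficients.

If $r\le k^{1/3}$, apply Lemma~\ref{lem:kernel} to the unit vectors $e_i$, $i\in R$, and the normals of these $N$ members. This gives a vector $d$. By Lemma~\ref{lem:llt}(a), there is a vertex $v$ with $v_id_i\le0$ for all $i$ and $-2^{-\gamma k}<w^\top v<0$. Then $[v,v+d]$ is a crossing segment. So we may assume $r>k^{1/3}$.

Put $\delta=2^{-\varepsilon r}$ and draw $v$ from $\mu_\delta$. Give each of the $N$ members a \emph{label} in $\{-1,1,*\}$. If the member is tight at $v$, its label is $\sigma(v)$. Otherwise the label depends on the number $t$ of its non-zero coefficients:
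\begin{itemize}
\item if $t\le7$, the label is $\sigma(v)$;
\item if $8\le t\le t_0$, it is $*$ with probability $\beta=1/200$ and $\sigma(v)$ otherwise, by an independent coin;
\item if $t>t_0$, it is $*$.
\end{itemize}
Let $Y$ be the vector of labels. Random labels of this kind are the device behind K\"orner's graph entropy bounds~\cite{korner}.

\medskip
\noindent\emph{Step 1: the labels nearly determine $v$.}
Fix a value of $(v_Z,Y)$. Let $X$ be the set of vertices $u$ with $u_Z=v_Z$ whose signs agree with all labels other than $*$. Every $v$ that can produce this value lies in $X$.

For such a $v$ and any $u\in X$, the segment from $v$ to $v+(u-v)/k$ misses every member of $\A$. Indeed, $u$ and $v$ are on the same side of every member that is tight at $v$. For any other member, $|a^\top v-b|\ge3$, and $a^\top\xi$ changes by at most $2$ along the segment. The segment is not crossing, so $w^\top(u-v)\le k|w^\top v|<k\delta$.

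By Lemma~\ref{lem:llt}(d), a member with $t>t_0$ is tight with probability at most $\alpha$. By Markov's inequality, with probability at least $1-\varepsilon$, at most $\varepsilon^2r/4$ of these members have a label other than $*$. In that event Lemma~\ref{lem:isolate} leaves at most $2^{h(\varepsilon)r}$ possibilities for $v$. Hence
\begin{equation}\label{eq:cond}
H(v\mid v_Z,Y)\le(h(\varepsilon)+\varepsilon)r .
\end{equation}

\noindent\emph{Step 2: most members are independent majorities.}
If $2\le t\le7$, the sign $\sigma$ is unbiased under the uniform distribution only when $t\in\{3,5,7\}$ and $b=0$. Call such a member a \emph{majority}. Form disjoint \emph{blocks} among the $N$ members as follows. Each non-majority is a block by itself, and so is each majority whose support meets $Z$. Among the other majorities, take as blocks a maximal collection of disjoint subfamilies, each of size at most eight, whose signs are not independent under the uniform distribution. Let $p$ be the number of members in blocks. The normals of the other $N-p$ members form a family $\G$ as in Lemma~\ref{lem:maj}, supported in $R$.

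We claim that every block $B$ satisfies
\begin{equation}\label{eq:block}
H(Y_B\mid v_Z)-H(Y_B\mid v)\le(1-c_0)|B|
\end{equation}
for a constant $c_0>0$ independent of $\varepsilon$ and $t_0$. There are three cases.
\begin{itemize}
\item $t>t_0$: The label has entropy at most $h(\alpha)+\alpha\le1/2$.

\item $8\le t\le t_0$: Under the uniform distribution, the member is tight with probability at most $2^{-t}\binom{t+1}{\lfloor(t+1)/2\rfloor}\le63/128$. By Lemma~\ref{lem:llt}(c), it is non-tight under $\mu_\delta$ with some probability $q\ge0.505$. The left side of~\eqref{eq:block} is at most
$$h(\beta q)+1-\beta q-q\,h(\beta)\le1-\beta q\big(\log(2q)-\beta\log e\big)\le1-10^{-5}.$$
The first inequality uses $z-z^2\le-(1-z)\ln(1-z)\le z$.

\item All members of $B$ have $t\le7$: Then $Y_B$ depends on at most $56$ coordinates. Under the uniform distribution, its entropy given those of them that lie in $Z$ is strictly less than $|B|$, by the choice of the blocks. There are finitely many configurations up to renaming coordinates, so Lemma~\ref{lem:llt}(c) gives~\eqref{eq:block}.
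\end{itemize}

The labels are independent given $v$, and each member outside the blocks has a label of entropy at most $1$. So~\eqref{eq:block} and subadditivity give $H(Y\mid v_Z)-H(Y\mid v)\le N-c_0p$. By Lemma~\ref{lem:llt}(b), the chain rule and~\eqref{eq:cond},
$$k-\varepsilon r-C\log k\le H(v)\le(k-r)+(N-c_0p)+(h(\varepsilon)+\varepsilon)r.$$
Thus $c_0p+(r-N)\le(h(\varepsilon)+3\varepsilon)r$. By~\eqref{eq:const}, $p\le\varepsilon'r$ and $|\G|\ge r/2$.

\medskip
\noindent\emph{Step 3: a crossing segment.}
By Lemma~\ref{lem:maj}(a), $\G$ has at least $r/140$ members with pairwise disjoint supports. Choose $m=2p+1$ of them, $a^1,\dots,a^m$, and let $d^1,\dots,d^m$ be the vectors from Lemma~\ref{lem:maj}(b). Lemma~\ref{lem:kernel} gives $d=\sum_jc_jd^j$ with $|c_j|\le1$ and $w^\top d\ge30\cdot2^{-\gamma k}$, orthogonal to the normals of all $p$ members in blocks.

Since $7m\le k/40$, Lemma~\ref{lem:llt}(a) gives a vertex $v'$ with $-2^{-\gamma k}<w^\top v'<0$ whose restriction to $\supp a^j$ is $-a^j$ if $c_j\ge0$ and $a^j$ if $c_j<0$. The segment $[v',v'+d/28]$ lies in $Q$, and its endpoints are strictly on opposite sides of $w^\top\xi=0$.

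This segment is parallel to every member of $\A$ other than the $m$ chosen ones, and it starts at a vertex, so it misses those members. It also misses the chosen ones, because $|(a^j)^\top v'|\ge3$ and $|(a^j)^\top d|\le56$. So it is a crossing segment, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We may again take $n=k$, since for larger $n$ we can use one copy of the list for each set of $k$ coordinates. Fix the constants
$$c=10^{-3},\quad q=8000,\quad D=1002,\quad J_1=4D+3,\quad J_2=J_1+D+(D+1)(qJ_1+2^{qJ_1+1}+1),$$
write $J=J_2$, and let $k\ge10^5J$.

We show that for every split set $S$ there are at most $k-2$ split sets, with coefficients bounded in terms of $k$, that cover $S\cap[0,1]^k$ apart from a \emph{leftover} subset of $S$. The leftover will belong to a finite collection of sets depending only on $k$. This suffices: let $\F$ consist of all split sets with these bounded coefficients, together with one split set containing each possible leftover.

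\subsection{Levels and tilted split sets}

Identify an affine function with its $k+1$ coefficients, and let $\|\cdot\|$ be their $\ell_1$-norm. This norm bounds the absolute value of the function on the cube. Write $S=\{0<g(x)<1\}$ with $g$ integral.

We decompose $g$ following Frank and Tardos~\cite{frank}, as is done for disjunctions in~\cite{dadush}. Put $\rho_0=g$. If $\rho_{j-1}\ne0$, apply Dirichlet's approximation theorem to $\rho_{j-1}/\|\rho_{j-1}\|_\infty$ with error $\varepsilon_j/(k+1)$. This gives an integral affine function $y_j$ and a number $0<\lambda_j\le\|\rho_{j-1}\|_\infty$ such that
$$\rho_j:=\rho_{j-1}-\lambda_jy_j,\qquad\|\rho_j\|\le\varepsilon_j\lambda_j,\qquad\|y_j\|_\infty\le\lceil(k+1)/\varepsilon_j\rceil^{k+1}.$$
Here $y_j$ vanishes in every entry where $\rho_{j-1}$ does. In a largest entry of $\rho_{j-1}$, the function $y_j$ is non-zero and $\rho_j$ vanishes. Hence the $y_j$ are linearly independent.

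The precisions are chosen recursively. Given $\varepsilon_1,\dots,\varepsilon_{j-1}$, there are finitely many possibilities for $y_1,\dots,y_{j-1}$. Let $\Delta_j\ge\max\{1,\Delta_{j-1}\}$ bound all subdeterminants of their coefficient matrices, and put
$$\varepsilon_j=\frac1{20k^3\Delta_j^3}.$$
These numbers depend only on $k$ and $j$. Both $\varepsilon_j$ and $\lambda_j$ are non-increasing in $j$. We call $j$ a \emph{level}, and define
$$P_j=\{x\in[0,1]^k\mid y_1(x)=\dots=y_j(x)=0\}.$$
If $\lambda_j\ge1/\varepsilon_j$, then $g=\lambda_jy_j+\rho_j$ on $P_{j-1}$ gives
\begin{equation}\label{eq:small}
|y_j(x)|\le2\varepsilon_j\qquad\text{for all }x\in S\cap P_{j-1}.
\end{equation}
In that case the two split sets $\{0<\pm y_j<1\}$ cover $S\cap(P_{j-1}\setminus P_j)$.

Suppose there is a first $j\le J$ with $\rho_{j-1}=0$ or $\lambda_j<1/\varepsilon_j$. Then $2(j-1)$ split sets cover everything except the leftover $S\cap P_{j-1}$. On $P_{j-1}$ we have $g=\rho_{j-1}$, whose norm is bounded in terms of $k$. So the values of $g$ at the vertices of $P_{j-1}$ are bounded rationals with bounded denominators, and there are finitely many such leftovers. If there is no such $j$ and $P_J=\emptyset$, then $2J$ split sets cover $S\cap[0,1]^k$.

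From now on we assume that $\lambda_j\ge1/\varepsilon_j$ for all $j\le J$ and that $P_J\neq\emptyset$. In particular, the linear parts of $y_1,\dots,y_J$ are independent. Let $V_j$ be the span of $y_1,\dots,y_j$. For $A\subseteq[k]$, let $V_j(A)$ be the subspace of functions in $V_j$ that depend only on $x_A$. Its dimension is at most $|A|$.

For $T\subseteq[k]$ and $u\in\{0,1\}^T$, consider the $|T|$ \emph{tilted} split sets
\begin{equation}\label{eq:tilt}
\{x\mid0<x_i+(2u_i-1)y_j(x)<1\},\qquad i\in T.
\end{equation}
Let $x\in[0,1]^k$ lie in none of them, and put $\tau=y_j(x)$. Then
\begin{equation}\label{eq:three}
\begin{cases}
x_T\text{ is binary}&\text{if }\tau=0,\\
\|x_T-u\|_\infty\le\tau&\text{if }\tau>0,\\
\|x_T-(\mathbf 1-u)\|_\infty\le|\tau|&\text{if }\tau<0.
\end{cases}
\end{equation}
Say that $T$ \emph{closes level $j$ over $F\subseteq[k]$} if, for some $u$, every $x\in S\cap P_{j-1}$ that has $x_F$ binary and lies in none of the sets~\eqref{eq:tilt} satisfies $y_j(x)=0$.

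\begin{lemma}\label{lem:assemble}
Suppose that there are levels $j_1<j_2\le J$ and disjoint sets $T_1,T_2\subseteq[k]$ such that
\begin{enumerate}
\item[(i)] $T_1$ closes level $j_1$ over $\emptyset$, and $T_2$ closes level $j_2$ over $T_1$;
\item[(ii)] $V_{j_1}(T_1)=\{0\}$ and $V_{j_2}(T_1\cup T_2)=V_{j_2-1}(T_1)$;
\item[(iii)] $|T_1\cup T_2|\le k-2J$.
\end{enumerate}
Then the required $k-2$ split sets and leftover exist.
\end{lemma}

\begin{proof}
Call a level $j\le j_2$ \emph{free} if $V_j(T_1)\ne V_{j-1}(T_1)$. By (ii), all free levels lie strictly between $j_1$ and $j_2$, and the number of other levels is $m=j_2-\dim V_{j_2}(T_1\cup T_2)$. This is the rank of $y_1,\dots,y_{j_2}$ on the coordinates outside $T_1\cup T_2$. Choose a set $B$ of $m$ such coordinates with independent columns. By (iii), we can assign a further coordinate $i(j)\notin B\cup T_1\cup T_2$ to each of the $m-2$ non-free levels $j\ne j_1,j_2$, with no repetitions. Use the following split sets:
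\begin{itemize}
\item the sets~\eqref{eq:tilt} for $T_1$ at level $j_1$ and for $T_2$ at level $j_2$;
\item the two sets $\{0<x_{i(j)}\pm y_j(x)<1\}$ for each assigned coordinate;
\item the coordinate split set of every remaining coordinate outside $B$.
\end{itemize}
Their number is $(k-m)+(m-2)=k-2$.

Let $x\in S\cap[0,1]^k$ be uncovered. We show by induction that $x\in P_j$ for all $j\le j_2$. At $j_1$ and $j_2$ this follows from (i), since $x_{T_1}$ is binary by~\eqref{eq:three} once $y_{j_1}(x)=0$. At any other non-free level, $y_j(x)\neq0$ would put $x_{i(j)}$ within $2\varepsilon_j$ of both $0$ and $1$, by~\eqref{eq:small} and~\eqref{eq:three}.

At a free level, Cramer's rule gives an integer $1\le s\le\Delta_j$ such that $sy_j$ agrees on $P_{j-1}$ with an integral affine function of $x_{T_1}$. So $sy_j(x)\in\Z$, and~\eqref{eq:small} forces $y_j(x)=0$.

Thus $x\in P_{j_2}$, and all coordinates of $x$ outside $B$ are binary. These coordinates and $y_1,\dots,y_{j_2}$ determine $x$. Hence the uncovered points lie in a finite set depending only on $k$.
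\end{proof}

\subsection{Two ways to close a level}

The first lemma will be used when many of the functions $y_j$ are spread over many coordinates.

\begin{lemma}\label{lem:two}
Every subspace $U\subseteq\R^k$ of dimension at least $1/c$ contains vectors $\phi,\phi'$ of $\ell_1$-norm $1$ such that, for some $A\subseteq[k]$,
$$\sum_{i\notin A}|\phi_i|\ge\tfrac12+c\qquad\text{and}\qquad\sum_{i\in A}|\phi'_i|\ge\tfrac12+c .$$
\end{lemma}

\begin{proof}
A vertex of $U\cap[-1,1]^k$ has at least $1/c$ entries $\pm1$. Normalizing it gives $\phi$ with all $|\phi_i|\le c$. Write $\mu(A)=\sum_{i\in A}|\phi_i|$. Take $\psi\in U$ independent of $\phi$, and subtract a multiple of $\phi$ so that $0$ is a $\mu$-median of the ratios $\psi_i/\phi_i$. Normalize $\psi$ and write $\nu(A)=\sum_{i\in A}|\psi_i|$.

Order the coordinates by decreasing $|\psi_i|/|\phi_i|$, putting those with $\phi_i=0$ first. Some initial segment $A$ has $\frac12-2c\le\mu(A)\le\frac12-c$. If $\nu(A)\ge\frac12+c$, take $\phi'=\psi$.

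Otherwise $\nu(A)-\mu(A)<3c$. Along the initial segments, $\nu-\mu$ interpolates to a non-negative concave function of $\mu\in[0,1]$. Its maximum is therefore at most $3c/(\frac12-2c)<7c$, which means that
$$\sum_i\big||\psi_i|-|\phi_i|\big|\le14c .$$
Let $A^+=\{i\mid\phi_i\psi_i>0\}$. The median condition and the last inequality give $\frac12-14c\le\mu(A^+)\le\frac12$, and hence $\|\phi+\psi\|_1\le1+14c$. Choose a new set $A\subseteq A^+$ with $\frac13\le\mu(A)\le\frac13+c$. Then $\sum_{i\in A}|\phi_i+\psi_i|\ge\frac23-14c$, so we can take $\phi'=(\phi+\psi)/\|\phi+\psi\|_1$.
\end{proof}

The second lemma handles long runs of levels that involve few coordinates. Call level $j$ \emph{$E$-local} if $V_j(E)\ne V_{j-1}(E)$.

\begin{lemma}\label{lem:run}
Let $F\subseteq E\subseteq[k]$. Suppose that all levels $j$ with $a<j\le b$ are $E$-local, where $b\le J$ and $b-a>|F|+2^{|F|+1}$. Then for one of these levels $j$, some $T\subseteq E\setminus F$ closes level $j$ over $F$ and satisfies $V_j(F\cup T)=V_{j-1}(F)$.
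\end{lemma}

\begin{proof}
Put $G=g-\rho_b=\sum_{i\le b}\lambda_iy_i$ and $\theta=2\varepsilon_b\lambda_b$. Since $\varepsilon_b\lambda_b\ge1$, we have $|G|<\theta$ on $S\cap[0,1]^k$. For $z\in\{0,1\}^F$, let
$$M_j(z)=\max\{G(x)\mid x\in P_j,\ x_F=z\},$$
with $\max\emptyset=-\infty$. This is non-increasing in $j$.

All but at most $|F|$ of the given levels satisfy $V_j(F)=V_{j-1}(F)$. Fix such a level $j$. Restrict the coefficient vectors in $V_j(E)$ to $E\setminus F$. In a basis matrix of the resulting space, let $B$ index a maximal minor of largest absolute value, and put $T=E\setminus(F\cup B)$. A member of $V_j(E)$ whose coefficients vanish on $B$ lies in $V_j(F)$. Hence $V_j(F\cup T)=V_{j-1}(F)$.

Next we express $G$ on $P_{j-1}$ through $x_{F\cup T}$ and $y_j$. Let $f=\sum_{j<i\le b}\lambda_iy_i=\rho_j-\rho_b$, so that $\|f\|\le2\varepsilon_j\lambda_j$. By locality, $V_b=V_a+V_b(E)$. So subtracting a member of $V_a$ from $f$ removes its coefficients outside $E$, and by Cramer's rule the result can be taken to have norm at most $k^2\Delta_j^2\|f\|$. Now subtract a member of $V_j(E)$ to remove the coefficients on $B$. By the choice of $B$, this elimination uses rows whose entries on $T$ lie in $[-1,1]$. We obtain a function $\psi$ of $x_{F\cup T}$ with $G-\psi\in V_j$ and
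$$\sum_{i\in T}|\psi_i|\le k^3\Delta_j^2\|f\|\le\frac{\lambda_j}{10\Delta_j}.$$

Write $G-\psi\in\kappa y_j+V_{j-1}$. Since $V_j(F)=V_{j-1}(F)$, there is an integer vector $d$ with $d_F=0$ and $\|d\|_\infty\le\Delta_j$ on which the linear parts of $y_1,\dots,y_{j-1}$ vanish and that of $y_j$ does not. Evaluating linear parts at $d$ gives
$$|\kappa-\lambda_j|\le\Delta_j\Big(\|f\|+\sum_{i\in T}|\psi_i|\Big)\le\frac{\lambda_j}5 .$$
In particular, $\kappa\ge\sum_{i\in T}|\psi_i|$.

Choose $u\in\{0,1\}^T$ to maximize $\sum_{i\in T}\psi_iu_i$. If $T$ does not close level $j$ over $F$, then some $x\in S\cap P_{j-1}$ with $x_F=z$ binary avoids the sets~\eqref{eq:tilt} and has $\tau=y_j(x)\neq0$. Suppose first that $\tau>0$. By~\eqref{eq:three}, and because $G=\psi$ on $P_j$,
$$\theta>G(x)=\psi(x)+\kappa\tau\ge\psi(z,u)\ge M_j(z).$$
On the other hand, the polytope $P_{j-1}\cap\{x_F=z\}$ has a vertex $x'$ with $y_j(x')>0$, and hence $y_j(x')\ge1/\Delta_j$. Therefore
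$$M_{j-1}(z)\ge\lambda_jy_j(x')+f(x')\ge\lambda_j/\Delta_j-2\varepsilon_j\lambda_j>2\varepsilon_j\lambda_j\ge\theta .$$
For each $z$, the inequalities $M_j(z)<\theta<M_{j-1}(z)$ hold for at most one $j$. The case $\tau<0$ is symmetric, with minima and $-\theta$ in place of maxima and $\theta$. So at most $2^{|F|+1}$ of the levels considered fail, and at least one succeeds.
\end{proof}

\subsection{Completing the proof}

It remains to verify the hypotheses of Lemma~\ref{lem:assemble}. For $\ell=1,2$, choose $E_\ell\subseteq[k]$ maximizing $q\dim V_{J_\ell}(E)-|E|$ over all $E\subseteq[k]$. Comparison with $E=\emptyset$ shows that $|E_\ell|\le qJ_\ell$. There are two cases.

\medskip
\noindent\emph{Case 1: $\dim V_{J_\ell}(E_\ell)\ge J_\ell-D$ for both $\ell=1,2$.}
At most $D$ of the first $J_1$ levels are not $E_1$-local, so three consecutive ones are. Lemma~\ref{lem:run} with $F=\emptyset$ gives a level $j_1\le J_1$ and a set $T_1\subseteq E_1$ that closes it, with $V_{j_1}(T_1)=\{0\}$.

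Put $E=E_1\cup E_2$. At most $D$ of the first $J_2$ levels are not $E$-local. By the choice of $J_2$, more than $|T_1|+2^{|T_1|+1}$ consecutive levels after $J_1$ are $E$-local. Lemma~\ref{lem:run} with $F=T_1$ gives $j_2$ and $T_2$ satisfying (i) and (ii). Condition (iii) holds because $|E|\le2qJ$.

\medskip
\noindent\emph{Case 2: $\dim V_{J_\ell}(E_\ell)<J_\ell-D$ for some $\ell$.}
Write $E=E_\ell$, $V=V_{J_\ell}$, $j_1=J_\ell-1$ and $j_2=J_\ell$. Choose $B_0\subseteq E$ of size $\dim V(E)$ such that no non-zero member of $V(E)$ has all its coefficients on $B_0$ equal to zero.

Consider the functions in $V_{J_\ell-2}$ that vanish at $\frac12\mathbf 1$ and have zero coefficients on $B_0$. They have the form $\sum_i\phi_i(x_i-\frac12)$, and their linear parts $\phi$ form a space of dimension at least $D-2=1/c$. Take $\phi,\phi',A$ from Lemma~\ref{lem:two}. Give coordinate $i$ the weight $|\phi_i|+|\phi'_i|$, so that the total weight is $2$ and $B_0$ has weight $0$.

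List the coordinates outside $E$ as $i_1,i_2,\dots$ in order of decreasing weight. Let $B_1$ consist of those $i_s$ at which $\dim V(E\cup\{i_1,\dots,i_s\})$ increases. By the choice of $E$, at most $s/q$ of the first $s$ coordinates belong to $B_1$. So $B_1$ has weight at most $2/q$. Every member of $V\setminus V(E)$ has a non-zero coefficient in $B_1$, namely its last one in this order. Hence every non-zero member of $V$ has a non-zero coefficient in $B_0\cup B_1$.

Let $L$ be the union of $B_0\cup B_1$ with the $2J$ lightest coordinates. Its weight is at most $2/q+4J/k\le c/2$. Put $T_1=[k]\setminus(A\cup L)$ and $T_2=A\setminus L$. Then $V(T_1\cup T_2)=\{0\}$, so (ii) and (iii) hold.

For (i), note that $\sum_{i\in T_1}|\phi_i|\ge\frac12+\frac c2$. For $i\in T_1$, let $u_i=1$ if $\phi_i>0$ and $u_i=0$ otherwise. If $x\in[0,1]^k$ and $x_{T_1}$ is within $2\varepsilon_{j_1}$ of $u$ or of $\mathbf 1-u$ in every coordinate, then
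$$\Big|\sum_i\phi_i(x_i-\tfrac12)\Big|\ge\frac c2-2\varepsilon_{j_1}>0 .$$
But this sum vanishes on $P_{j_1-1}$. By~\eqref{eq:small} and~\eqref{eq:three}, $T_1$ closes level $j_1$ over $\emptyset$. The same argument with $\phi'$ shows that $T_2$ closes level $j_2$ over $\emptyset$, and hence over $T_1$. This proves Theorem~\ref{thm:upper}. \qed

\end{document}
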